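\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\st}{\mbox{subject to}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A least-residual proof of convergence\\
for the dual algorithm for augmented convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Augmented convex models for signal recovery can be solved by a dual gradient
algorithm, of which the linearized Bregman and singular value thresholding
algorithms are instances. Zhang, Cheng, and Yin proved that its primal and dual
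sequences both converge. We give a short proof of their theorem from first
principles, for every norm and the whole range of step sizes. The limit is found
directly, as a point of least residual in the closure of the dual sequence. No
duality theorem is used: the existence of a dual solution and the absence of a
duality gap come out of the proof. The same argument covers gauges.
\end{abstract}

\section{Introduction}
Many signal recovery methods minimize a norm subject to linear measurements.
Adding a quadratic term to the norm yields a model that can be solved by a
two-line iteration on its Lagrange dual. The linearized Bregman algorithm (LBreg)
\cite{yogd,yin} and the singular value thresholding algorithm (SVT) \cite{ccs}
arise in this way, and both are forms of Uzawa's method \cite{uzawa}. For an
arbitrary norm, Zhang, Cheng, and Yin \cite[Theorem 1]{zcy} showed that the
primal and dual iterates converge to primal and dual solutions. Like the standard
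analysis of Uzawa's method \cite{ciarlet,ccs}, their proof follows the distance
from the iterates to a Lagrange multiplier, so duality theory must first supply
that multiplier.

This paper proves the same theorem without that preliminary stage. We compare
each iterate with its successor, and then minimize the residual over the closure
of the dual sequence. From a minimizer the algorithm repeats one step forever
inside a bounded set, so that step is zero. Convergence and optimality follow at
once. The only existence principle needed is that a continuous function attains
its minimum on a compact set. The closest earlier ideas are the observations of
Osher, Mao, Dong, and Yin \cite{omdy} on the stagnation of LBreg; Remarks
\ref{rm:compare}--\ref{rm:credit} say what is saved and what is borrowed.

\section{Augmented convex models}
Fix a norm $\|\cdot\|$ on $\RR^n$, parameters $\mu,\tau>0$, a linear operator
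$\cA:\RR^n\to\RR^m$ of any rank, and $b\in\range\cA$. We write $\cA^*$ for the
adjoint and $\|\cA\|$ for the Euclidean operator norm. The model is
\begin{equation}\label{Aug}
\min_x\ P(x)\triangleq\mu\|x\|+\frac{\mu}{2\tau}\|x\|_2^2,\quad\st~\cA x=b.
\end{equation}
Since $P$ is continuous, coercive, and strictly convex, there is exactly one
solution $\hat x$.

\textit{Example 1} (Sparse and low-rank recovery) Paper \cite{ly} studies
\eqref{Aug} with the $\ell_1$ norm and with the nuclear norm, and gives
conditions under which $\hat x$ is the underlying sparse vector or low-rank
matrix.

Section \ref{sc:alg} sets up the algorithm, section \ref{sc:convg} proves that
it converges, and section \ref{sc:gauge} replaces the norm by a gauge.

\section{The dual gradient algorithm}\label{sc:alg}

\subsection{Proximal operators}
For $v\in\RR^n$ let
\[
p(v)\triangleq\prox_{\|\cdot\|}(v)
=\argmin_w\Big(\|w\|+\frac12\|w-v\|_2^2\Big),
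\]
and fix $M$ such that $\|w\|\le M\|w\|_2$ for all $w$. We need two classical
facts \cite{moreau}, and we include their proof.

\begin{lemma}\label{lem:prox}
For all $u,v\in\RR^n$,
\[
\textup{(i)}~~\|v-p(v)\|_2\le M,\qquad
\textup{(ii)}~~\|p(u)-p(v)\|_2^2\le\langle u-v,\,p(u)-p(v)\rangle.
\]
\end{lemma}
\begin{proof}
Compare the minimizer $p(v)$ with $p(v)+tw$, where $0<t\le1$. By convexity of
the norm,
\[
0\le t\big(\|p(v)+w\|-\|p(v)\|\big)-t\langle v-p(v),w\rangle
+\tfrac{t^2}{2}\|w\|_2^2.
\]
Divide by $t$ and let $t\to0$ to get
\begin{equation}\label{sub}
\langle v-p(v),w\rangle\le\|p(v)+w\|-\|p(v)\|\le\|w\|
\qquad\text{for all }w\in\RR^n.
\end{equation}
The choice $w=v-p(v)$ gives (i). With $d=p(u)-p(v)$, adding the first inequality
in \eqref{sub} for the pairs $(v,d)$ and $(u,-d)$ gives
$\langle v-u+d,d\rangle\le0$, which is (ii).
\end{proof}

\subsection{The Lagrange dual}
The Lagrangian of \eqref{Aug} is $L(x,y)=P(x)+\langle y,b-\cA x\rangle$, and the
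dual problem is
\begin{equation}\label{Dual}
\max_y\ L_D(y),\qquad L_D(y)\triangleq\min_xL(x,y).
\end{equation}
Let $\cY$ be its solution set, which we do not assume to be nonempty. Up to a
term independent of $w$, the value $L(\tau w,y)$ equals
$\mu\tau\big(\|w\|+\frac12\|w-\frac1\mu\cA^*y\|_2^2\big)$. Hence $L(\cdot,y)$ is
minimized at
\[
X(y)\triangleq\tau\,p\big(\tfrac1\mu\cA^*y\big).
\]

\subsection{Algorithm and examples}
Given a step size $h>0$, the algorithm of \cite{zcy} is
\begin{equation}\label{alg}
\left\{\begin{array}{l}
x^{k+1}=\tau\cdot\prox_{\|\cdot\|}(\frac1\mu\cA^*y^k),\\[2pt]
y^{k+1}=y^k+h(b-\cA x^{k+1}).
\end{array}\right.
\end{equation}
Define the residual and the iteration map by
\[
r(y)\triangleq b-\cA X(y),\qquad Ty\triangleq y+h\,r(y).
\]
Then \eqref{alg} reads $x^{k+1}=X(y^k)$ and $y^{k+1}=Ty^k$.

\textit{Example 2} (LBreg) Take the $\ell_1$ norm and $\mu=1$. Papers
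\cite{cos1,cos2} analyze this iteration, and paper \cite{yin} identifies it as
a gradient method for the dual problem.

\textit{Example 3} (SVT) Take the nuclear norm and $\mu=\tau$, and let $\cA$
sample the entries of a matrix. Paper \cite{ccs} introduces this iteration and
proves that its primal sequence converges.

\section{Convergence analysis}\label{sc:convg}
The following is \cite[Theorem 1]{zcy}. It is stated there for $y^0=0$; a
general starting point costs nothing.

\begin{theorem}\label{thm:cvg}
Let $0<h<\frac{2\mu}{\tau\|\cA\|^2}$ and $y^0\in\RR^m$. Then the iterates of
\eqref{alg} satisfy $x^k\to\hat x$ and $y^k\to\bar y$ for some $\bar y\in\cY$.
\end{theorem}

\begin{proof}
Put $c=h\big(\frac{2\mu}{\tau}-h\|\cA\|^2\big)>0$. For $y,z\in\RR^m$ and
$d=X(y)-X(z)$, Lemma \ref{lem:prox}(ii) gives
$\langle y-z,\cA d\rangle\ge\frac\mu\tau\|d\|_2^2$. Expanding the square of
$Ty-Tz=y-z-h\cA d$, we obtain
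\begin{equation}\label{key}
\|Ty-Tz\|_2^2+c\,\|X(y)-X(z)\|_2^2\le\|y-z\|_2^2.
\end{equation}
In particular $T$, $X$, and $r$ are continuous. For $z=Ty$ this becomes
\begin{equation}\label{res}
h^2\|r(Ty)\|_2^2+c\,\|X(Ty)-X(y)\|_2^2\le h^2\|r(y)\|_2^2.
\end{equation}
Let $K$ be the closure of $\{y^k:k\ge0\}$. By continuity, $T(K)\subset K$.

\medskip
\textbf{Claim 1:} \emph{$K$ is compact.}
In the identity
\[
\cA\cA^*y^k=\cA\big(\cA^*y^k-\tfrac\mu\tau X(y^k)\big)
+\tfrac\mu\tau\big(b-r(y^k)\big),
\]
the first term on the right is bounded by Lemma \ref{lem:prox}(i), and the second
by \eqref{res}. Moreover, $y^k-y^0$ lies in $\range\cA$ because $b$ does, and
$\cA\cA^*$ is injective on this finite-dimensional space. So $\{y^k\}$ is bounded.

\medskip
\textbf{Claim 2:} \emph{a minimizer $\bar y$ of $\|r(\cdot)\|_2$ over $K$ has
$r(\bar y)=0$.}
Write $\bar r=r(\bar y)$. If $y\in K$ has residual $\bar r$, then
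$Ty=y+h\bar r$ lies in $K$, so $\|r(Ty)\|_2\ge\|r(y)\|_2$. Now \eqref{res} forces
$X(Ty)=X(y)$, so $Ty$ also has residual $\bar r$. By induction,
$\bar y+jh\bar r\in K$ for $j=0,1,2,\dots$. Since $K$ is bounded, $\bar r=0$.

\medskip
Thus $T\bar y=\bar y$, and $\|y^k-\bar y\|_2$ is nonincreasing by \eqref{key}.
Its infimum is $0$ because $\bar y\in K$. Hence $y^k\to\bar y$ and
$x^k\to\bar x\triangleq X(\bar y)$, where $\cA\bar x=b$. Finally, for every $y$
and every feasible $x$,
\[
L_D(y)\le L(\bar x,y)=P(\bar x)=L(\bar x,\bar y)=L_D(\bar y)\le L(x,\bar y)=P(x).
\]
Therefore $\bar y\in\cY$ and $\bar x=\hat x$.
\end{proof}

The proof is complete and does not depend on the remarks that follow.

\begin{remark}[What is saved]\label{rm:compare}
Paper \cite{zcy} computes $L_D$ by exchanging a minimum and a maximum. It then
differentiates $L_D$, using the gradient of a distance function and the Moreau
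decomposition. Its Lemma 4 appeals to convex duality to show that
$\cY=\{y:X(y)=\hat x\}$ and that this set is nonempty. Only then does the
convergence argument begin, with one pass for $\{x^k\}$ and a second for
$\{y^k\}$. The proof above has none of these preparations and treats both
sequences in one pass. It keeps Lemma \ref{lem:prox}(ii) and the square expanded
in \eqref{key}, and its one additional input is Lemma \ref{lem:prox}(i).

The other routes we know also rest on more theory. The textbook analysis of
Uzawa's method \cite{ciarlet} needs a multiplier theorem. Deducing the result
from the convergence of gradient descent or of averaged maps \cite{bc} needs that
general theorem and a verification of its hypotheses, including the existence of
a dual solution. The Bregman-distance analysis of \cite{lsw} does not start from
a multiplier, but it uses the smoothness and coercivity of the conjugate of $P$,
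and its constant step size is $\mu/(\tau\|\cA\|^2)$.
\end{remark}

\begin{remark}[If a multiplier is granted]\label{rm:nearest}
Choosing an extremal point of $K$ also shortens the argument for a reader who
takes a multiplier for granted, that is, a point $\hat y$ with
$X(\hat y)=\hat x$ and hence $T\hat y=\hat y$. Lemma \ref{lem:prox}(i),
inequality \eqref{res}, and both claims are then replaced by two sentences.
\emph{Let $\bar y$ be a point of the closed set $K$ nearest to $\hat y$. Since
$T\bar y\in K$, inequality \eqref{key} forces $X(\bar y)=\hat x$, so
$r(\bar y)=0$.} These do the work of the usual summation of the inequalities,
extraction of a subsequence, and identification of its limit.
\end{remark}

\begin{remark}[What is borrowed]\label{rm:credit}
With $z$ a multiplier, \eqref{key} is the classical Uzawa estimate used in
\cite{ciarlet,ccs,zcy}. Its two-point form is standard for averaged maps, and so
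is the closing use of a nonincreasing distance \cite{bc}. Boundedness arguments
for LBreg go back to \cite{cos1,cos2}. For the $\ell_1$ norm and surjective $\cA$,
paper \cite{omdy} shows that the residual decreases strictly unless the primal
iterate stalls (Theorem 3.3), and that the dual variable advances in arithmetic
progression during a stall (Section 4). It also uses the boundedness of
subgradients to show that the primal limit, \emph{if it exists}, is feasible
(Theorem 3.1).

Minimizing the displacement over a compact set is the usual proof of Edelstein's
fixed point theorem \cite{e1}. It is known as well that a nonexpansive map of
Euclidean space with a bounded orbit has a fixed point \cite{e2}. See \cite{bbr}
for the asymptotics of averaged maps, and \cite{bm} for the straight-line orbits
of points of minimal displacement. Our contribution is to apply the stalling
observation at a point of least residual in $K$, where the stall is exact and
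permanent. This turns it into a complete proof of Theorem \ref{thm:cvg} that
invokes none of these results. We are not aware of an earlier proof of the
theorem along these lines.
\end{remark}

\begin{remark}[Closed form of the dual]\label{rm:closed}
Paper \cite{zcy} also writes \eqref{Dual} as the minimization of
\[
D(y)=-\langle y,b\rangle
+\frac{\tau\mu}{2}\min_{z\in\cB}\big\|\tfrac1\mu\cA^*y-z\big\|_2^2,
\qquad \cB=\{z:\langle z,w\rangle\le\|w\|\text{ for all }w\}.
\]
The identity $D=-L_D$ needs no minimax theorem either. With $v=\frac1\mu\cA^*y$,
every $w\in\RR^n$ and $z\in\cB$ satisfy
\[
\frac{L(\tau w,y)-\langle y,b\rangle}{\tau\mu}
=\|w\|+\tfrac12\|w\|_2^2-\langle v,w\rangle
\ge\tfrac12\|w\|_2^2-\langle v-z,w\rangle\ge-\tfrac12\|v-z\|_2^2.
\]
Equality holds throughout for $w=p(v)$ and $z=v-p(v)$. Indeed, \eqref{sub} shows
that this $z$ lies in $\cB$, and testing \eqref{sub} with the vector $-p(v)$
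gives $\langle z,p(v)\rangle\ge\|p(v)\|$.
\end{remark}

\section{Extension to gauges}\label{sc:gauge}
Regularizers such as total variation are not norms. Paper \cite{zcy} handles them
through polar sets and polar gauges. The proof above applies to them as it stands.

\begin{definition}[Gauge \cite{r}]
For a closed convex set $C\subset\RR^n$ with $0\in C$, put
$\gamma_C(x)=\inf\{\lambda>0:x\in\lambda C\}$.
\end{definition}

As in \cite{zcy}, we take $J=\gamma_C$ to be real-valued. The model and the
algorithm become
\begin{equation}\label{Aug1}
\min_x\ J(x)+\frac1{2\tau}\|x\|_2^2,\quad\st~\cA x=b,
\end{equation}
\begin{equation}\label{alg1}
x^{k+1}=\tau\cdot\prox_J(\cA^*y^k),\qquad y^{k+1}=y^k+h(b-\cA x^{k+1}).
\end{equation}
The next statement contains \cite[Theorem 2]{zcy}.

\begin{theorem}
Let $0<h<\frac{2}{\tau\|\cA\|^2}$ and $y^0\in\RR^m$. Then in \eqref{alg1} the
sequence $\{x^k\}$ converges to the solution of \eqref{Aug1}, and $\{y^k\}$
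converges to a solution of the Lagrange dual of \eqref{Aug1}.
\end{theorem}
\begin{proof}
The function $J$ is nonnegative and positively homogeneous. It is subadditive
because $\lambda C+\lambda'C=(\lambda+\lambda')C$ for $\lambda,\lambda'>0$.
Expanding $w$ in the standard basis $e_1,\dots,e_n$ gives $J(w)\le M\|w\|_2$ with
$M=\sqrt n\,\max_{i,\pm}J(\pm e_i)$. In particular, $J$ is convex and continuous.
Sections \ref{sc:alg} and \ref{sc:convg} use no other property of the norm, so
they apply with $J$ in place of $\|\cdot\|$ and $\mu=1$.
\end{proof}

In Remark \ref{rm:closed} the set $\cB$ is now the polar of $C$, which gives the
form of the dual problem stated in \cite{zcy}.

\end{document}
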